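# When Does Smoothing Solve Alignment? Global Convergence and a Sharp Criterion for Gaussian Textures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The correlation between two images, as a function of the warp relating them, has many local maxima. Mobahi proposed to smooth this function with a Gaussian in parameter space and to follow a maximizer as the smoothing is removed. We prove that, with suitable anisotropic schedules, this method converges globally when the scene is a stationary Gaussian texture, the reference image is known everywhere, and the true warp has a Lipschitz inverse.

For short-range textures and polynomial motion models, the deciding quantity is the *collision number* $N$, the expected area on which two random warps from the search region agree. If $N$ is large compared with a fixed power of the degree and the noise level, continuation recovers the warp to subpixel accuracy with high probability. If the degree and $N$ stay bounded and noise is present, then for every smoothing kernel there is a true warp at which the initial gradient is misleading with probability bounded below.

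For affine maps and homographies we also allow power-law spectra. Consider a bounded search region whose translation range is negligible compared with the image radius. With probability tending to one, continuation reaches the exact global maximizer from every starting point. The cause is foveation: blur that grows linearly with eccentricity collects equal evidence from every octave. On noisy short-range textures, spatially invariant blur remains unreliable however large the image is.

# CHAPTER 1: INTRODUCTION

Intensity-based alignment is a nonconvex problem that is usually attacked by local ascent from coarse to fine. One would like to know when this finds the right answer without a good initial guess, and what kind of blur it requires. We answer both questions for random textures.

## 1.1 Coarse-to-Fine Alignment

The classical scheme of Lucas and Kanade [3] blurs the images. Lefébure and Cohen [4] proved convergence for translations, and for other deformations under a local rigidity hypothesis. Vural and Frossard estimated the basin of attraction for translations [5]. They also proved convergence for general models when the initial error and the noise are small relative to the curvature of the transformation manifold [6].

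Buchanan et al. [7] gave a guarantee for affine registration of images made of spikes in separate channels. Kruse et al. [8] analyze rotations, assuming that an exhaustive coarse search has captured the right basin. Searching a net of transformations gives global guarantees [9], but says nothing about ascent. We know of no earlier guarantee for ascent from an arbitrary starting point on textured images under affine or projective motion.

## 1.2 Smoothing the Objective

Mobahi [1] and Mobahi, Zitnick and Ma [2] smooth the objective instead of the images. They derived the equivalent spatially varying *transformation kernels*, noticed their resemblance to foveation, and found that they outperform image blur in experiments. When continuation reaches the global optimum is left open in [1].

Related kernels were proposed by Berg and Malik [10] and by Köser and Koch [11], who choose the blur at each pixel from the parameter uncertainty. Lindeberg and Florack [12] obtained linear growth of blur with eccentricity from scale-space assumptions.

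## 1.3 Contributions

All results concern the Gaussian image model of Section 2.1.

- For short-range textures and polynomial motion models, a large enough collision number gives global recovery, using a number of steps polynomial in the degree and logarithmic in the image size (Theorem 1).
- For affine maps and homographies with a relatively small translation range, the kernels of [1], used in suitable units, lead to the exact global maximizer (Theorem 2). The coarsest objective is concave in the linear part of the warp (Theorem 3).
- For noisy short-range textures and fixed degree, some kernel has a reliable initial gradient if and only if the collision number diverges (Theorem 10, Corollary 11). For linear warps, spatially invariant kernels and ordinary pyramids are never reliable (Theorem 10, Proposition 12).

We borrow three ideas. Splitting a smoothed objective into signal and noise follows the analysis of tensor PCA in [13]. Our covariance update imitates the ellipsoid method, which Lee and Valiant [14] combined with Gaussian-blurred gradients for star-convex functions. Bounding a statistic by the average overlap of two hypotheses is familiar from statistical query lower bounds [15].

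# CHAPTER 2: GLOBAL CONVERGENCE

This chapter states the positive results with proof sketches. Complete proofs are in Section 2.5.

## 2.1 Assumptions and Notations

The image domain $\mathcal X\subset\mathbb R^n$ is the closed ball of radius $R\ge2$ about the origin. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $\|\cdot\|_q$ for moments. A standard Gaussian vector is denoted by $Z$.

Fix $\alpha\in[0,n)$ and an even Schwartz function $S\ge0$ with $S(0)>0$. The scene $F$ is a centered stationary Gaussian field with spectral density $|\omega|^{-\alpha}S(\omega)$. We call it *short-range* if $\alpha=0$. Natural images have exponents slightly below $n=2$ [16]. The inputs are

$$f_1=(-\Delta)^{\alpha/2}F\ \text{ on }\mathbb R^n,\qquad f_2=F\circ\tau^*+\nu W\ \text{ on }\mathcal X .$$

Here $\tau^*=\tau(\cdot,\theta^*)$ is the true warp, $W$ is independent white noise, and $\nu\ge0$. The prefilter on $f_1$ is the identity when $\alpha=0$. In all cases

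$$\mathbb E f_1(y)F(y')=\rho(y-y'),\qquad \rho(w)\triangleq\int S(\omega)e^{i\omega^Tw}\,d\omega .$$

A warp $\tau$ is **admissible** if $|\tau(x)-\tau(x')|\ge|x-x'|/D$ on $\mathcal X$, for a fixed $D\ge1$. The true warp is always assumed admissible. Constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $n,S,\alpha,D$ unless stated otherwise.

## 2.2 Definitions

For $\theta\in\mathbb R^m$ and an invertible matrix $\Gamma$, the objective of [1] and its smoothing are

$$h(\theta)\triangleq\int_{\mathcal X}f_1(\tau(x,\theta))f_2(x)\,dx,\qquad z(\theta;\Gamma)\triangleq\mathbb E_Z\,h(\theta+\Gamma Z).$$

Since $\mathbb Eh(\theta)^2$ is bounded in $\theta$, the function $z$ is almost surely smooth. In this chapter, derivatives are taken in the **normalized error** $p=\Gamma^{-1}(\theta-\theta^*)$. Thus $\partial_ez$ is the derivative along $\Gamma e$, and computing it does not require $\theta^*$.

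**Definition.** A **polynomial model** of degree $d\ge1$ is $\tau(x,\theta)=\tau_0(x)+\Phi(x)\theta$, where $\tau_0$ is continuous and the columns of $\Phi$ are linearly independent polynomial vector fields of degree at most $d$. Hence $m\lesssim d^n$. Its search region is an ellipsoid $\mathcal E=\{\theta_0+\Gamma_0w:|w|\le1\}$.

**Definition.** The **collision number** is

$$N(\Gamma)\triangleq\int_{\mathcal X}\det\big(I+\Phi(x)\Gamma\Gamma^T\Phi(x)^T\big)^{-1/2}dx .$$

Up to constants, this is the expected volume on which two independent warps with parameter covariance $\Gamma\Gamma^T$ differ by at most one unit.

## 2.3 Polynomial Models

**Main Result (Theorem 1).** On a short-range texture, a large collision number is enough for continuation to recover the warp.

**Examples.** Let $1\le\ell\le R$.

- Translations of size up to $\ell$ have $N\asymp(R/\ell)^n$.
- Affine maps $Ax+b$, with uncertainty of order $1$ in $A$ and $\ell$ in $b$, have $N\asymp\int_{\mathcal X}(\ell+|x|)^{-n}dx\asymp1+\log(R/\ell)$.
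- In rectified stereo all displacements are parallel. If they are at most $R$, then $N\gtrsim R^{n-1}$. For $n\ge2$, Theorem 1 then allows the number of parameters to grow like a small power of $R$.

> **Algorithm 1: Continuation with a shrinking ellipsoid**
>
> 1. Set $\theta=\theta_0$ and $\Gamma=\Gamma_0/\delta$.
> 2. While $\max_{\mathcal X}\det(I+\Phi\Gamma\Gamma^T\Phi^T)\ge2$:
>    - Let $\lambda$ be the top eigenvalue, with unit eigenvector $e$, of $H=-\int_{\mathcal X}\Gamma^T\Phi^T\,\mathbb E[\nabla^2\rho(\Phi\Gamma Z)]\,\Phi\Gamma\,dx$.
>    - Set $\theta\leftarrow\theta+\lambda^{-1}\partial_ez(\theta;\Gamma)\,\Gamma e$.
>    - Set $\Gamma\leftarrow(1+\epsilon)\Gamma(I-\tfrac12ee^T)$.
> 3. Output $\theta$.

**Theorem 1.** Let $\alpha=0$, and set $\epsilon=d^{-3n}/C_1$ and $\delta=\epsilon/C_2$ for suitable constants $C_1,C_2\ge2$. For every polynomial model and every admissible $\theta^*\in\mathcal E$, with probability at least

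$$1-C\exp\Big(-\frac{\sqrt{N(\Gamma_0)}}{C\,d^{14n^2}(1+\nu)}\Big),$$

Algorithm 1 stops within $Cd^{3n}\log R$ iterations, and its output satisfies $\max_{\mathcal X}|\tau(x,\theta)-\tau^*(x)|\le\delta$.

*Proof Sketch.* The trace of $H$ is comparable to $N$, while the noise is of order $\sqrt N$. So some direction can be measured accurately. Reducing the smoothing in that direction increases $N$, which makes the next step more reliable. □

## 2.4 Affine Maps and Homographies

**Main Result (Theorem 2).** If the translation range is $o(R)$ and the noise level is fixed, continuation finds the global maximizer over the search region with probability tending to one.

Let $\tau(x,\theta)=(Ax+b)/(1+c^Tx)$. For $1\le\ell\le R$, define

$$\Theta\triangleq\{|A|\le D,\ |b|\le\ell,\ |c|\le1/(2R)\},\qquad L\triangleq\log(R/\ell),\qquad\Lambda\triangleq L/(1+\nu)^2 .$$

For large $D$, this region contains all rotations and reflections, as well as large scalings, shears and perspective effects.

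Fix a constant $K\ge2$. Level $k\ge0$ of the schedule has

$$t=2^{-k},\qquad\sigma=Kt,\qquad a=\min(\ell/t,R),\qquad\bar a=\max(tR,a).$$

Let $\Gamma_k$ be diagonal, with entries $\sigma$ on $A$, $\eta=\sigma a$ on $b$, and $\kappa=\sigma/\bar a$ on $c$. For the affine model, delete $c$ and set $\bar a=R$. If $x$ is measured in units of $a$ and $\tau$ in units of $\bar a$, all three bandwidths equal $\sigma a/\bar a$. So these are exactly the closed-form kernels of [1, Table 3.1], in units that change with the level.

Let $\bar k$ be the last level with $\sigma R\ge1$. Put $z_k=z(\cdot;\Gamma_k)$ for $k\le\bar k$, and $z_{\bar k+1}=h$. A point of $\Theta$ is *stationary* if no direction into $\Theta$ has a positive derivative.

> **Algorithm 2: Continuation by local ascent**
>
> 1. Start at any $\theta\in\Theta$.
> 2. For $k=0,\dots,\bar k+1$, replace $\theta$ by any stationary point of $z_k$ in the connected component of $\{\theta'\in\Theta:z_k(\theta')\ge z_k(\theta)\}$ that contains $\theta$.
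> 3. Output $\theta$.

This covers every continuous ascent that ends at a stationary point.

**Theorem 2.** There are constants $K,C$ such that, for every admissible $\theta^*\in\Theta$, the following holds with probability at least $1-Ce^{-\Lambda/C}$. The objective $h$ has a unique global maximizer $\hat\theta$ on $\Theta$, every run of Algorithm 2 outputs $\hat\theta$, and

$$\max_{\mathcal X}|\tau(x,\hat\theta)-\tau^*(x)|\le C(1+\nu)R^{-(n-\alpha)/2}\log R .$$

**Theorem 3 (Asymptotic Concavity).** In the same setting, for every $r>0$ there is $C_r$ such that the following holds with probability at least $1-C_re^{-\Lambda/C_r}$. For all $(b,c)$ allowed in $\Theta$, the function $A\mapsto z_0(A,b,c)$ is strictly concave on $|A|\le D$, and its maximizer is within $r$ of $A^*$.

*Proof Sketch.* Between the radii $a$ and $\bar a$, the blur is proportional to $|x|$ and every octave contributes equal curvature in $A$. At the first level the signal is therefore of order $L$, and the noise of order $\sqrt L$. By the time $a$ meets $\bar a$, a single octave contains enough samples to determine all the parameters. □

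## 2.5 Proofs

### 2.5.1 Signal and Noise

**Lemma 4 (Mean Landscape).** For an $n\times m$ matrix $J$, put

$$\Sigma=JJ^T,\quad\mu=\det(I+\Sigma)^{-1/2},\quad U=(I+\Sigma)^{-1/2}J,\quad G_J(p)=\mathbb E\rho(J(p+Z)).$$

Let $\partial=\partial_{e_1}\cdots\partial_{e_j}$, with unit vectors $e_i$ and $1\le j\le4$. The following hold with constants independent of $J$ and $m$.

1. $G_J$ is even, and $-\nabla^2G_J(0)\asymp\mu U^TU$ as quadratic forms.
2. $|\partial G_J(p)|\lesssim\mu\prod_i|Ue_i|\le\mu$.
3. If $\alpha=0$, then $\partial\,\mathbb E_Zf_1(y+J(p+Z))$ has variance $\lesssim\mu$.
4. $\mathbb E(1+|JZ|)^{-2n}\lesssim\mu$.

*Proof.* Substituting $\omega=(I+\Sigma)^{-1/2}\zeta$ gives

$$G_J(p)=\mu\int\psi(\zeta)\cos(\zeta^TUp)\,d\zeta,\qquad\psi(\zeta)=S(\omega)e^{-\omega^T\Sigma\omega/2}.$$

Since $|\zeta|^2=|\omega|^2+\omega^T\Sigma\omega$, the weight $\psi$ decays faster than any power and is bounded below near $0$, uniformly in $\Sigma$. Also $\|U\|\le1$. This proves 1 and 2. The variance in 3 is at most $\mu\int\psi|\zeta|^{2j}$. For 4, diagonalize $\Sigma$ and use $(1+|w|)^{-2n}\le\prod_i(1+|w_i|)^{-2}$. □

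**Lemma 5 (Fluctuations).** Let $Y$ be a field on $\mathcal X$ that is linear in $F$. Let $\Xi=\int f_2Y-\mathbb E\int f_2Y$ and $q\ge2$.

1. If $\alpha=0$, then $\|\Xi\|_q\lesssim(1+\nu)\,q\,(\int\mathbb EY^2)^{1/2}$.
2. If $1\le a\le R$ and $|\mathbb EY(x)Y(x')|\le M^2\max(|x|,|x'|,a)^{-n-\alpha}$, then
$$\|\Xi\|_q\lesssim(1+\nu)M\Big(\sqrt{q\,(1+\log(R/a))}+q\Big).$$

*Proof.* Write $F\circ\tau^*=\Psi\xi$ and $Y=\Upsilon\xi$, where $\xi$ is white noise and $\Psi,\Upsilon$ are operators into $L^2(\mathcal X)$. Then

$$\int f_2Y=\langle\xi,\Psi^*\Upsilon\xi\rangle+\nu\langle W,\Upsilon\xi\rangle .$$

By the Hanson–Wright inequality [17], a centered Gaussian quadratic form with operator $T$ has $L^q$ norm $\lesssim\sqrt q\,\|T\|_{HS}+q\|T\|$.

By admissibility, the kernel of $\Psi\Psi^*$ decays rapidly in $|x-x'|$ if $\alpha=0$, and is $\lesssim|x-x'|^{\alpha-n}$ if $\alpha>0$. In the first case Schur's test gives $\|\Psi\|\lesssim1$, which proves 1.

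In both cases, the absolute value of this kernel has integral $\lesssim|x|^\alpha$ over $|x'|\le|x|$. Hence

$$\|\Psi^*\Upsilon\|_{HS}^2=\operatorname{tr}(\Psi\Psi^*\Upsilon\Upsilon^*)\lesssim M^2\int_{\mathcal X}\max(|x|,a)^{-n}dx\lesssim M^2(1+\log(R/a)).$$

The same bound holds for $\|\Upsilon\|_{HS}^2$, because $a\ge1$.

For the operator norms, consider the kernels

$$\max(|x|,|x'|)^{-n},\qquad|x|^{-\alpha/2}|x-x'|^{\alpha-n}|x'|^{-\alpha/2}\quad(0<\alpha<n).$$

Both pass Schur's test with the function $|x|^{-n/2}$. The first shows that $\Upsilon$ and $|x|^{\alpha/2}\Upsilon$ have norm $\lesssim M$. The second shows that $|x|^{-\alpha/2}\Psi$ has norm $\lesssim1$, as we already know for $\alpha=0$. Thus $\|\Psi^*\Upsilon\|\lesssim M$. □

**Lemma 6 (Chaining).** Let $\Xi_p$ be a continuous process on the unit ball of $\mathbb R^m$, and let $q\ge2m$. If $\|\Xi_0\|_q\le B$ and $\|\Xi_p-\Xi_{p'}\|_q\le B|p-p'|$, then $\mathbb P(\sup|\Xi_p|>CB)\le e^{-q}$ for an absolute constant $C$.

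*Proof.* Take $2^{-j}$-nets with at most $(3\cdot2^j)^m$ points, starting from $\{0\}$. Join each point to the nearest point of the preceding net. The largest increment at step $j$ has $L^q$ norm at most $(3\cdot2^j)^{1/2}2^{1-j}B$. Sum over $j$ and apply Markov's inequality. □

### 2.5.2 Polynomial Models

The next lemma shows that, as long as some point is still blurred, the blurred points carry a definite share of the collision number.

**Lemma 7.** Let $Q\ge1$ be a polynomial of degree at most $k$ with $\max_{\mathcal X}Q\ge2$. Then

$$\int_{\mathcal X\cap\{Q\ge3/2\}}Q^{-1/2}\gtrsim k^{-2n}\int_{\mathcal X}Q^{-1/2}.$$

*Proof.* Use polar coordinates about a point of $\mathcal X$ where $Q\ge2$. On each ray, the set $\mathcal X\cap\{Q<2\}$ is a finite union of intervals. If $[t_1,t_2]$ is the closure of one of them, then $Q(t_1)=2$ and $|Q-3/2|\le1/2$ on it. Markov's inequality for polynomials gives $|Q'|\le k^2/(t_2-t_1)$ there.

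So $Q\ge3/2$ on the initial fraction $1/(2k^2)$ of the interval. This part carries at least a fraction $(2k^2)^{-n}$ of the interval's $t^{n-1}dt$ measure. Within $\mathcal X$ we therefore have

$$\operatorname{vol}\{3/2\le Q\le2\}\ge(2k^2)^{-n}\operatorname{vol}\{Q<2\}.$$

Since $Q^{-1/2}\asymp1$ on both sets, the lemma follows. □

**Proof of Theorem 1.** The sequence of matrices $\Gamma$ does not depend on the images. Fix an iteration, write $N=N(\Gamma)$, and apply Lemma 4 at each $x$ with $J=\Phi(x)\Gamma$. Then $\mathbb Ez=G\triangleq\int G_J\,dx$, and

$$H=-\nabla^2G(0)\asymp\int\mu\,U^TU\,dx .$$

*Step 1: one direction has large curvature.* The polynomial $Q=\det(I+\Sigma)$ has degree at most $2nd$, and $\|U\|\gtrsim1$ wherever $Q\ge3/2$. The loop condition and Lemma 7 give $\operatorname{tr}H\gtrsim d^{-2n}N$. Therefore

$$\int\mu|Ue|^2dx\asymp\lambda\ge\frac{\operatorname{tr}H}m\gtrsim d^{-3n}N .$$

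*Step 2: the collision number grows.* The update replaces $\Sigma$ by $\Sigma'=(1+\epsilon)^2(\Sigma-\frac34Jee^TJ^T)$. Hence

$$\det(I+\Sigma')\le(1+\epsilon)^{2n}\det(I+\Sigma)\big(1-\tfrac34|Ue|^2\big).$$

The new collision number thus satisfies $N'\ge(1+\epsilon)^{-n}\big(N+\frac38\int\mu|Ue|^2\big)$. By Step 1, we can choose $C_1$ so that

$$N'\ge(1+\epsilon)N,\qquad\lambda\ge\epsilon N,\qquad\epsilon\le1/(100m).\tag{2.1}$$

*Step 3: the normalized error stays small.* Suppose that $|p|\le\delta$ and that

$$\sup_{|p'|\le1}|\partial_ez(p')-\partial_eG(p')|\le\epsilon^2\delta N/4 .\tag{2.2}$$

Since $G$ is even and its fourth derivatives are $O(N)$, we have $\partial_eG(p)=-\lambda e^Tp+O(N\delta^3)$. After the update of $\theta$, the error $p^+$ therefore satisfies

$$|e^Tp^+|\le C\delta^3/\epsilon+\epsilon\delta/4\le\epsilon\delta/2,\tag{2.3}$$

provided $C_2$ is large. The component orthogonal to $e$ is unchanged. After the update of $\Gamma$, the error is $(I+ee^T)p^+/(1+\epsilon)$, whose norm is at most $(\delta+\epsilon\delta)/(1+\epsilon)=\delta$.

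Initially $|p|\le\delta$. So if (2.2) holds at every iteration, then $|p|\le\delta$ at termination. At that point $\|\Phi(x)\Gamma\|<1$ on $\mathcal X$, which gives the stated accuracy.

*Step 4: probability.* Let $N_k$ be the collision number at iteration $k\ge0$. Lemmas 4(3), 5(1) and 6 show that (2.2) fails with probability at most $e^{-q_k}$, where

$$q_k=\frac{\epsilon^2\delta\sqrt{N_k}}{C(1+\nu)},$$

provided $q_k\ge2m$.

Put $\Lambda_1=\sqrt{N(\Gamma_0)}/(d^{14n^2}(1+\nu))$. Since $N_0\ge\delta^nN(\Gamma_0)$, we have $q_0\gtrsim d^{3n}\Lambda_1$. We may assume that $\Lambda_1$ exceeds a large constant, as the theorem is otherwise vacuous. Then $q_0\ge\max(2m,1/\epsilon)$ and $N_0\ge1$.

By (2.1), $q_k\ge q_0+k/4$, so the total failure probability is $O(e^{-q_0})$. Finally, $(1+\epsilon)^k\le N_k\le\operatorname{vol}\mathcal X$ bounds the number of iterations. □

### 2.5.3 Affine Maps and Homographies

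We may again assume that $\Lambda$ exceeds any required constant. Then $L$ and $R$ are large, and $(1+\nu)^2\le\log R$.

Fix a level and write $p=(P,u,v)$ for the three blocks of the normalized error. In the affine case $v$ is absent. Put

$$y^*=\tau^*(x),\qquad\gamma^*=1+c^{*T}x\in[\tfrac12,\tfrac32],\qquad s(x)=\sigma\max(|x|,a)\ge1 .$$

Direct calculation gives

$$\tau(x,\theta^*+\Gamma_kp)-y^*=\frac{J_xp}{1+l_x(p)},\tag{2.4}$$

where

$$J_xp=\frac{\sigma Px+\eta u-\kappa(v^Tx)y^*}{\gamma^*},\qquad l_x(p)=\frac{\kappa v^Tx}{\gamma^*}.$$

Let $\Sigma_x,\mu_x,U_x$ be as in Lemma 4, and set

$$G=\int_{\mathcal X}G_{J_x}\,dx,\qquad N=\sigma^{-n}\big(1+\log(\bar a/a)\big).$$

At the unsmoothed level $\bar k+1$, keep the coordinates and the $N$ of level $\bar k$, and set $G=\mathbb Eh$. There $a=\bar a=R$ and $\sigma R\in[1,2)$.

If $a<\bar a$, call $P$ **active** and $(u,v)$ **passive**. In that case $\eta=K\ell$ and, for homographies, $\kappa=K/R$. So the passive part has norm at most $3/K$ throughout $\Theta$. If $a=\bar a$, all coordinates are active.

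**Lemma 8 (Curvature).** There is $C_0\ge1$, independent of $K$, such that the following hold at every level:

- $\nabla G(0)=0$;
- the second and third derivatives of $G$ have norm at most $C_0N$ on $|p|\le1$;
- $-\nabla^2G(0)\succeq N/C_0$ on the active coordinates.

*Proof.* We have

$$\gamma^{*2}\Sigma_x=(\eta^2+\sigma^2|x|^2)I+\kappa^2|x|^2y^*y^{*T},\qquad|x|/D-\ell\le|y^*|\lesssim|x|+\ell .$$

For $|x|\le\bar a$ we have $\kappa|x|\le\sigma$, so $I+\Sigma_x\asymp s^2I$. For $|x|>\max(\bar a,2D\ell)$, one eigenvalue is $\gtrsim(s|x|/\bar a)^2$ and the others are $\gtrsim s^2$. Since $\bar a\ge\ell$, it follows that

$$\mu_x\lesssim s(x)^{-n}\min(1,\bar a/|x|)\quad\text{on }\mathcal X.\tag{2.5}$$

Thus $\int\mu_x\lesssim N$, and Lemma 4 gives the first two claims at the smoothed levels. It also gives

$$-p^T\nabla^2G(0)p\gtrsim\int_{|x|\le\bar a}s^{-n-2}|J_xp|^2dx .$$

For $p=(P,0,0)$, the region $a/2\le|x|\le\bar a$ contributes $\gtrsim N|P|^2$. This settles the case $a<\bar a$.

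If $a=\bar a$, substitute $x=aw$. The last claim reduces to

$$\int_{|w|\le1}\Big|Pw+u-(v^Tw)\frac{A^*w+b'}{1+c'^Tw}\Big|^2dw\gtrsim|p|^2,\tag{2.6}$$

where $b'=b^*/a$ and $c'=ac^*$. The matrix $B=A^*-b'c'^T$ is the Jacobian of $\tau^*$ at $0$, so $\|B^{-1}\|\le D$. The triples $(A^*,b',c')$ thus lie in a fixed compact set on which $B$ is invertible. It suffices to show that the integral vanishes only for $p=0$.

If it vanishes, then $(1+c'^Tw)(Pw+u)=(v^Tw)(A^*w+b')$ identically. Comparing degrees $0,1,2$ gives $u=0$, then $P=b'v^T$, then $(v^Tw)Bw=0$. Hence $v=0$ and $P=0$.

At the unsmoothed level, $\|J_x\|\lesssim1$, $|l_x(p)|\le4|p|/R$ and $N\asymp R^n$. The claims follow from (2.4) and (2.6), because $\nabla\rho(0)=0$ and $\nabla^2\rho(0)\prec0$. □

**Lemma 9 (Deviation).** For every $K\ge2$ and $\varepsilon>0$ there is $C'$ such that the following hold with probability at least $1-C'e^{-\Lambda/C'}$.

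1. At every level, the gradient and Hessian of $z_k-G$ have norm at most $\varepsilon N$ on $|p|\le1$.
2. On $\Theta$, the value and gradient of $h-\mathbb Eh$ are at most $C'(1+\nu)R^{(n+\alpha)/2}\log R$ in norm.

*Proof.* Implied constants here may depend on $K$. Put $\chi=1+\log(1/t)$ and $\beta=(n-\alpha)/2$. Since $\bar a/a\ge\max(1,t^2R/\ell)$,

$$\sigma^{-n}/N\lesssim\chi/L .\tag{2.7}$$

*Bias.* For affine maps $\mathbb Ez_k=G$. For homographies we use the bound

$$\big|\rho(w/(1+l))-\rho(w)\big|\lesssim|l|(1+|l|)^{2n}(1+|w|)^{-2n}\qquad(l\ne-1).$$

It follows from the mean value theorem if $|l|\le1/2$, and from the triangle inequality otherwise.

Since $\kappa|x|\le K$, the integrand of $\mathbb Ez_k-G$ at $x$ is the Gaussian convolution of a function of $p'$ bounded by

$$C\kappa|x|(1+|p'|)^{2n+1}(1+|J_xp'|)^{-2n}.$$

Let the derivatives fall on the Gaussian density. For $|p|\le1$, the differentiated density times $(1+|p'|)^{2n+1}$ is at most a constant times the density of $\sqrt2Z$. By Lemma 4(4), (2.5) and (2.7), the gradient and Hessian of $\mathbb Ez_k-G$ are

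$$\lesssim\int\kappa|x|\mu_x\,dx\lesssim\sigma^{1-n}\big(1+\log(R/\bar a)\big)\lesssim t\chi^2N/L\lesssim N/L .$$

This is at most $\varepsilon N/2$ when $\Lambda$ is large.

*Noise at smoothed levels.* A partial derivative of $z_k$ of order at most three equals $\int f_2Y$. Here $Y(x)$ is a linear functional of $f_1$, whose Fourier symbol $\hat Y_x(\omega)$ is the same derivative of $\mathbb E_Ze^{i\omega^T\tau}$.

Condition on the perturbed parameter $\tilde c$, and put $\tilde\gamma=1+\tilde c^Tx$. Then $\tau$ is Gaussian with covariance at least $s^2\tilde\gamma^{-2}I$. A derivative in $P$ or $u$ contributes a factor of at most $s|\omega|/|\tilde\gamma|$. A derivative in $v$ falls on the density of $\tilde c$. Hence

$$|\hat Y_x(\omega)|\lesssim\mathbb E\Big[(1+|Z|)^3e^{-s^2|\omega|^2/(4\tilde\gamma^2)}\Big],\qquad|\tilde\gamma|\lesssim1+|Z| .$$

So $|\hat Y_x|\lesssim1$ and $\int|\omega|^\alpha|\hat Y_x|\,d\omega\lesssim s(x)^{-n-\alpha}$. Since $f_1$ has spectral density $|\omega|^\alpha S$,

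$$|\mathbb EY(x)Y(x')|\lesssim\max(s(x),s(x'))^{-n-\alpha}.$$

Apply Lemma 5(2) with $M\asymp\sigma^{\beta-n}$, then Lemma 6 and (2.7). Except with probability $O(e^{-q})$, the gradient and Hessian of $z_k-\mathbb Ez_k$ on $|p|\le1$ are

$$\lesssim(1+\nu)\,t^{\beta/2}\big(\sqrt{q/L}+q/L\big)N .$$

Take $q=\vartheta\Lambda t^{-\beta/2}$ with $\vartheta<1$. The bound becomes $O(\sqrt\vartheta\,N)$, which is at most $\varepsilon N/2$ for small $\vartheta$. The failure probabilities sum over the levels to $O(e^{-\vartheta\Lambda})$.

*Noise at the unsmoothed level.* In normalized coordinates, $\Theta$ is covered by $O(R^m)$ unit balls centered in $\Theta$, one of them at $\theta^*$. On these balls, the derivatives of $\tau$ in $p$ of orders one to three are bounded. So Lemma 5(2) applies to $h$ and its first three derivatives, with $a=R$ and $M\asymp R^{(n+\alpha)/2}$.

Use Lemma 6 with $q=2m\log R$ on each ball. This proves claim 2, and the same bound for the gradient and Hessian on $|p|\le1$, except with probability $O(1/R)=O(e^{-\Lambda})$. The bound is $o(R^n)$, so claim 1 holds at this level too. □

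**Proof of Theorem 2.** Put $\delta_0=1/(4C_0^2)$, take $K\ge4C_0$, and work on the event of Lemma 9 with $\varepsilon=1/K$. At each level, $\bar z=z_k/N$ satisfies, on $|p|\le\delta_0$,

$$|\nabla\bar z(0)|\le1/K,\qquad\|\nabla^2\bar z\|\le2C_0,\qquad-\nabla^2\bar z\succeq\frac1{2C_0}\ \text{ on the active coordinates}.\tag{2.8}$$

Split $p$ into its active part $p'$ and passive part $p''$, and recall that $|p''|\le3/K$ on $\Theta$. Expanding about $(0,p'')$ gives, for points of $\Theta$ in this ball,

$$-C(K^{-2}+|p'|^2)\le\bar z(p)-\bar z(0)\le CK^{-2}-|p'|^2/C,\tag{2.9}$$

$$p'^T\nabla_{p'}\bar z(p)\le C|p'|/K-|p'|^2/C,\tag{2.10}$$

with $C$ independent of $K$.

Since $\Theta$ is a product, $(0,p'')$ belongs to it. So the left side of (2.10) is nonnegative at a stationary point. Every stationary point in the ball therefore has $|p|\le C_3/K$, for a constant $C_3\ge2D+3$ independent of $K$.

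Suppose a level starts at a point with $|p|\le4C_3/K$. Fix $K$ large. By (2.9), every point of $\Theta$ with $|p'|=\delta_0/2$ then has a smaller value than the starting point. The connected component in Algorithm 2 cannot meet this set, so it stays inside the ball. The level thus ends with $|p|\le C_3/K$.

Between levels, each bandwidth shrinks by a factor of at most $4$. So the next level starts with $|p|\le4C_3/K$. At level $0$, all of $\Theta$ has $|p|\le(2D+3)/K$. By induction, the output is a stationary point of $h$ in $\Theta\cap\{|p|\le\delta_0\}$. By (2.8), $h$ is strictly concave on this convex set, so the output is its unique maximizer there.

It remains to exclude the rest of $\Theta$. The function $\rho$ is the Fourier transform of a nonnegative Schwartz function, so $\rho(0)-\rho(w)\gtrsim\min(1,|w|^2)$. On $\Theta$, (2.4) gives $|\tau-y^*|\asymp|J_xp|\lesssim|p|$. With (2.6), this yields

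$$\mathbb Eh(\theta^*)-\mathbb Eh(\theta)\gtrsim\frac{\int|J_xp|^2dx}{1+|p|^2}\gtrsim\frac{R^n|p|^2}{1+|p|^2}.$$

By Lemma 9(2), $h(\theta)<h(\theta^*)$ whenever $|p|\ge\delta_0$. So the output is the unique global maximizer $\hat\theta$. Finally, strong concavity gives

$$|\hat p|\le2C_0|\nabla\bar z(0)|\lesssim(1+\nu)R^{-(n-\alpha)/2}\log R,$$

which is the stated accuracy. □

**Proof of Theorem 3.** At level $0$ we have $a=\ell$ and $\bar a=R$, and all of $\Theta$ lies in $|p|\le\delta_0$. So (2.8) gives strict concavity in $A$.

For a passive unit vector $e$,

$$|U_xe|\lesssim\frac{|J_xe|}{s}\lesssim\frac{\ell}{\max(|x|,\ell)}+\frac{|x|}R .$$

Hence $\int\mu_x|U_xe|\,dx\lesssim\sigma^{-n}\le N/L$. By Lemma 4(2), $|\nabla_PG(0,p'')|\lesssim N/L$.

Apply Lemma 9 with any $\varepsilon\le1/K$. Strong concavity places the maximizer within $CK(\varepsilon+1/L)$ of $A^*$. This is at most $r$ when $\varepsilon$ is small and $\Lambda$ is large. □

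# CHAPTER 3: LIMITS OF SMOOTHING

This chapter shows that no other kernel avoids the collision number. Throughout, $\alpha=0$ and $\nu>0$, and constants may also depend on $m$.

## 3.1 Definitions

Take a polynomial model in which every warp of $\mathcal E$ is admissible. Reparametrize so that $\mathcal E$ is the unit ball, and write $N=N(I)$.

**Definition.** A **kernel objective** is

$$\tilde z(\theta)=\int_{\mathcal X}f_2(x)\int f_1(y)\,u(\theta,x,y)\,dy\,dx,$$

where $u$ is any kernel chosen without knowledge of the images or $\theta^*$. We require that $\tilde z$ be differentiable at $0$, with $\partial_e\tilde z(0)=\int f_2Y_e$, where $Y_e$ is linear in $f_1$ and $\int\mathbb EY_e^2<\infty$.

**Definition.** Let $V$ be the subspace of parameters being optimized, and let $\Pi$ be the projection onto it. Put $g=\Pi\nabla\tilde z(0)$, assumed not almost surely zero, and $r_0=1/(200m)$. The objective **misleads** if $g^T\theta<0$ for every $\theta\in V$ within $r_0$ of $\Pi\theta^*$.

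A misleading objective decreases in the direction of every approximately correct answer. In particular, it cannot be concave, or even quasi-concave, on $V\cap\mathcal E$ and also have a maximizer within $r_0$ of $\Pi\theta^*$.

## 3.2 Lower Bounds

**Theorem 10.** In each case below, there is $\theta^*\in\mathcal E$ at which $\tilde z$ misleads with probability at least $C^{-1}\exp(-C(1+\mathcal I)/\nu^2)$.

**(a) Any kernel.** For every kernel objective and every $V$, one may take $\mathcal I=N$.

In (b) and (c), the model is $\tau=Ax$ with $A=I+\theta/2$, and $V$ is the whole space. This model has $N\asymp\log R$.

**(b) Spatially invariant blur.** Let $\tilde z=\int f_2(x)(\varphi_A*f_1)(Ax)\,dx$, where the Schwartz filter $\varphi_A$ depends smoothly on $A$ and arbitrarily on $R$. Then one may take $\mathcal I=0$.

**(c) Variable Gaussian blur.** Let $\tilde z=\int w(x)f_2(x)(k_{s(x)}*f_1)(Ax)\,dx$, where $k_s$ is the Gaussian of standard deviation $s$ and $w$ is any bounded weight. With $\hat s=1+s$, one may take

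$$\mathcal I=\int_{\mathcal X}\frac{\hat s(x)^n}{(\hat s(x)+|x|)^{2n}}\,dx .$$

*Proof Sketch.* For some true warp, the mean of the gradient is at most $C\sqrt{1+\mathcal I}$ times the size of its kernel. The sensor noise then reverses the gradient with the stated probability. □

**Corollary 11 (Sharp Criterion).** Fix $d$ and $\nu$, and consider a sequence of such models with $\max_{\mathcal X}\|\Phi\|\ge1$. The following are equivalent:

1. $N\to\infty$.
2. There are kernel objectives and subspaces whose probability of misleading tends to $0$, uniformly in $\theta^*\in\mathcal E$.

When they hold, Algorithm 1 succeeds with probability tending to one.

A **pyramid method** for $\tau=Ax$ knows $f_1$ and computes estimates $A_1,A_2,\dots$ by any rule, subject to two restrictions. First, $A_j$ depends on $f_2$ only through $M_j$ linear measurements fixed in advance. Second, $|A_{j+1}-A_j|\le r_j$, with $\sum r_j<\infty$. The numbers $M_j$ and $r_j$ are independent of $R$. The usual pyramid has $M_j\asymp2^{jn}$ and $r_j\asymp2^{-j}$.

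**Proposition 12.** Fix a pyramid method and distinct invertible matrices $A',A''$. For one of these two true warps, the final error is at least $|A'-A''|/4$ with probability bounded below independently of $R$.

## 3.3 Remarks

Case (b) includes the Lucas–Kanade objective of [1], with $f_2$ extended by zero. Its filter is the Gaussian with covariance $2\sigma^2AA^T$.

The integral in (c) essentially counts the octaves in which $\hat s(x)\asymp|x|$. For $s=s_0+s_1|x|^\gamma$ with $\gamma\ne1$, it is $O(1+1/|\gamma-1|)$. So among power laws with a fixed exponent, only linear growth can be reliable.

The same integral is bounded for the affine kernel of [1] when coordinates are normalized by the image radius, since then $s=\sigma\sqrt{R^2+|x|^2}$. The choice of units in Section 2.4 therefore matters.

For affine maps, take $V$ to be the block of $A$ in case (a). For $\nu\ge1$, this shows that the exponent $\Lambda$ in Theorem 3 is optimal among all kernels, up to a constant factor.

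## 3.4 Proofs

Let $e_1,e_2,\dots$ be an orthonormal basis of $V$. Put $Y_i=Y_{e_i}$, $g_i=\int f_2Y_i$ and $v_i^2=\int\mathbb EY_i^2$. Reorder the basis and rescale $\tilde z$ so that $v_1=\max_iv_i=1$. Norms of the $Y_i$ below are in $L^2(\mathcal X)$.

**Lemma 13.** Suppose that $|\theta^*-e_1/2|\le r_0$ and that $|\mathbb Eg_i|\le M$ for all $i$, where $M\ge1$. Then $\tilde z$ misleads with probability at least $C^{-1}e^{-CM^2/\nu^2}$.

*Proof.* Write $g_i=\bar g_i+\nu\langle W,Y_i\rangle$, where $\bar g_i=\int(F\circ\tau^*)Y_i$. By Lemma 5(1) with $\nu=0$, $\operatorname{Var}\bar g_i\lesssim1$.

The variable $\|Y_1\|^2$ has mean $1$ and second moment at most $3$. The Paley–Zygmund inequality gives $\|Y_1\|\ge1/2$ with probability at least $3/16$. By the inequalities of Markov and Chebyshev, with probability at least $1/16$ we have simultaneously

$$\|Y_1\|\ge\tfrac12,\qquad\sum_i\|Y_i\|^2\le16m,\qquad|\bar g|\le C_4M .$$

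Condition on such an $F$. Choose $m$ orthonormal functions whose span contains every $Y_i$, the first being $Y_1/\|Y_1\|$. Let $W_1,\dots,W_m$ be the coordinates of $W$ along them, and put $T=1+4C_4M/\nu$.

With probability $\gtrsim e^{-2T^2}$, we have $W_1\in[-2T,-T]$ and $|W_j|\le1$ for $j\ge2$. On this event $g_1\le-\nu T/4$ and $|g|\le9m\nu T$, so $g_1\le-|g|/(36m)$.

Every $\theta\in V$ within $r_0$ of $\Pi\theta^*$ is within $2r_0$ of $e_1/2$. Thus $g^T\theta\le-|g|/(72m)+|g|/(100m)<0$. □

**Proof of Theorem 10.** It suffices to find $\theta^*$ as in Lemma 13 with $M^2\lesssim1+\mathcal I$.

(a) Let $\pi$ be the uniform distribution on the ball of radius $r_0$ about $e_1/2$. Give fields the inner product $\mathbb E\int_{\mathcal X}YY'$. When the truth is $\theta$, the mean of $g_i$ is the inner product of $Y_i$ with $F\circ\tau(\cdot,\theta)$. These fields have the Gram kernel

$$\mathcal G(\theta,\theta')=\int_{\mathcal X}\rho\big(\Phi(x)(\theta-\theta')\big)\,dx .$$

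For $\theta$ in the ball and $\theta'\sim\pi$, the density of $\theta-\theta'$ is at most a constant times that of $Z$. Lemma 4(4) gives $\int|\mathcal G(\theta,\theta')|\,d\pi(\theta')\lesssim N$. By Schur's test,

$$\int(\mathbb E_\theta g_i)^2\,d\pi(\theta)\lesssim Nv_i^2\le N .$$

Summing over $i$ gives a suitable $\theta^*$.

For (b) and (c), fix an orthonormal basis consisting of invertible matrices. A generic basis has this property. Take $\theta^*=e_1/2$, so that $A^*-I=e_1/4$ is invertible.

(b) Differentiation gives $Y_i(x)=\sum_{j=0}^nx_jT_j(x)$, where $x_0=1$ and each $T_j$ is a convolution of $f_1$ with a fixed filter. The functions $x_j$ are orthogonal on $\mathcal X$, so

$$v_i^2=\sum_j\|x_j\|_{L^2(\mathcal X)}^2\,\mathbb ET_j(0)^2 .$$

Put $\rho_j(y)=\mathbb ET_j(0)F(y)$. Since $S$ is bounded, Plancherel's theorem gives $\|\rho_j\|_{L^2}^2\lesssim\mathbb ET_j(0)^2$. By Cauchy–Schwarz,

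$$|\mathbb Eg_i|=\Big|\sum_j\int_{\mathcal X}x_j\,\rho_j\big((A^*-I)x\big)\,dx\Big|\lesssim|\det(A^*-I)|^{-1/2}v_i\lesssim1 .$$

(c) Here $Y_i(x)=\frac12w(x)(e_ix)^T(\nabla k_{s(x)}*f_1)(x)$. Keeping only frequencies $|\omega|\le1/(C\hat s)$ shows that

$$\mathbb EY_i(x)^2\gtrsim w^2|e_ix|^2\hat s^{-n-2}.$$

The functions $\hat s^n(k_s*\rho)(\hat s\,\cdot)$ form a bounded family in Schwartz space, as their Fourier transforms show. Hence

$$|\mathbb EY_i(x)F(A^*x)|\lesssim|w|\,|e_ix|\,\hat s^{-n-1}(1+|x|/\hat s)^{-n}.$$

Cauchy–Schwarz now gives $(\mathbb Eg_i)^2\lesssim v_i^2\,\mathcal I$. □

**Proof of Corollary 11.** Theorem 10(a) shows that 2 implies 1.

Conversely, suppose $N\to\infty$. Since $\max\|\Phi\|\ge1$, Algorithm 1 performs at least one iteration. Take its first objective, and let $V$ be the span of its first direction $e$. The first iterate is a positive multiple of $g$. By (2.1) and (2.3), with probability tending to one this iterate lies within $\epsilon/2\le r_0$ of $\Pi\theta^*$. In that event the objective does not mislead. The last assertion is Theorem 1. □

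**Proof of Proposition 12.** Choose $j$ with $\sum_{i\ge j}r_i\le|A'-A''|/4$. If the final error is below $|A'-A''|/4$, then $A_j$ is strictly closer to the true matrix than to the other one. So $A_j$ provides a test between the two.

Orthonormalize the $M_j$ measurements. Given $f_1$, they are Gaussian with covariance $\nu^2I$ under both hypotheses. The bound $\|\Psi\|\lesssim1$ from Lemma 5 shows that the two joint laws have relative entropy at most $CM_j/\nu^2$, where $C$ may depend on $A'$ and $A''$. By the Bretagnolle–Huber inequality [18], the two error probabilities of any test sum to at least $\frac12e^{-CM_j/\nu^2}$. □

# CHAPTER 4: CONCLUSION & FUTURE DIRECTIONS

For noisy short-range Gaussian textures and polynomial models of fixed degree, the collision number decides whether any kernel gives a reliable first step. When one does, Gaussian continuation completes the alignment. Affine motion lies at the boundary: its collision number diverges only logarithmically, and foveated blur captures this divergence while uniform blur does not.

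The results have limits. The constants are not optimized, so Theorems 2 and 3 should be read asymptotically. The lower bounds concern landscapes and pyramid methods, and do not rule out restarts or exhaustive search. Non-Gaussian scenes, occlusion and the endpoint spectrum $\alpha=n$ remain open.

# REFERENCES

[1] H. Mobahi, *Optimization by Gaussian Smoothing with Application to Geometric Alignment*, Ph.D. dissertation, University of Illinois at Urbana-Champaign, 2012.

[2] H. Mobahi, C. L. Zitnick, and Y. Ma, "Seeing through the blur," CVPR, 2012.

[3] B. Lucas and T. Kanade, "An iterative image registration technique with an application to stereo vision," IJCAI, 1981.

[4] M. Lefébure and L. Cohen, "Image registration, optical flow and local rigidity," *J. Math. Imaging Vision* 14, 2001.

[5] E. Vural and P. Frossard, "Analysis of descent-based image registration," *SIAM J. Imaging Sci.* 6, 2013.

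[6] E. Vural and P. Frossard, "A study of image analysis with tangent distance," arXiv:1401.2529.

[7] S. Buchanan, J. Yan, E. Haber, and J. Wright, "Resource-efficient invariant networks: Exponential gains by unrolled optimization," arXiv:2203.05006.

[8] F. Kruse, V. Debarnot, V. Kishore, and I. Dokmanić, "Fast volume alignment by frequency-marched Newton method," arXiv:2603.15285.

[9] S. Korman, D. Reichman, G. Tsur, and S. Avidan, "FasT-Match: Fast affine template matching," CVPR, 2013.

[10] A. Berg and J. Malik, "Geometric blur for template matching," CVPR, 2001.

[11] K. Köser and R. Koch, "Exploiting uncertainty propagation in gradient-based image registration," BMVC, 2008.

[12] T. Lindeberg and L. Florack, "Foveal scale-space and the linear increase of receptive field size as a function of eccentricity," KTH technical report, 1994.

[13] A. Anandkumar, Y. Deng, R. Ge, and H. Mobahi, "Homotopy analysis for tensor PCA," COLT, 2017.

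[14] J. Lee and P. Valiant, "Optimizing star-convex functions," FOCS, 2016.

[15] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao, "Statistical algorithms and a lower bound for detecting planted cliques," *J. ACM* 64, 2017.

[16] D. Ruderman and W. Bialek, "Statistics of natural images: Scaling in the woods," *Phys. Rev. Lett.* 73, 1994.

[17] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.* 18, 2013.

[18] A. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009, Chapter 2.
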